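# Counterfactual and Semifactual Acceptance in Abstract Argumentation: Exact Complexity and Tractability Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a labelling of an argumentation framework and a goal argument, a counterfactual is a nearest labelling that changes the status of the goal, and a semifactual is a farthest labelling that preserves it. Alfano, Greco, Parisi and Trubitsyna (2024) classified existence and verification for these explanations, but left a gap for each of their sixteen acceptance problems. We close all the gaps: credulous and skeptical acceptance are $\Theta_2^p$-complete under complete and stable semantics, and $\Theta_3^p$-complete under preferred and semi-stable semantics. Hardness holds already for planar frameworks of maximum degree three. We then obtain a dichotomy for graph classes that are closed under topological minors or defined by finitely many forbidden subgraphs: all the problems are polynomial if treewidth is bounded, and all retain their full complexity otherwise. We also separate the two kinds of explanation. On symmetric frameworks without self-attacks and with a fixed degree bound $d\ge 8$, counterfactual reasoning is polynomial while semifactual acceptance is $\Theta_2^p$-complete. Finally, exponentially weighted distances raise acceptance to $\Delta_2^p$- and $\Delta_3^p$-completeness.

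## 1 Introduction

An Argumentation Framework (AF) describes a conflict by means of a directed graph of arguments and attacks (Dung 1995). A semantics selects the reasonable ways of labelling the arguments as accepted (**in**), rejected (**out**) or undecided (**und**). The complete (co), stable (st), preferred (pr) and semi-stable (sst) semantics may select many labellings, so a user who is shown one of them can ask how it compares with the others.

**Example 1.** A workshop offers five talks $a,b,c,d,e$, each overlapping in time with the next. Overlapping talks attack each other. The stable labellings $L_1,L_2,L_3,L_4$ accept $\{a,c,e\}$, $\{a,d\}$, $\{b,e\}$ and $\{b,d\}$, respectively. They are the schedules to which no talk can be added. □

Alfano et al. (2024) formalized two such comparisons. Measure the distance between labellings by the number of arguments on which they differ. The *counterfactuals* of $L$ for a goal $g$ are the labellings nearest to $L$ among those that disagree with it on $g$. The *semifactuals* are the farthest among those that agree with it on $g$. The *acceptance problems* ask whether a second argument is accepted in some explanation (credulous) or in all of them (skeptical).

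**Example 2.** A participant holding schedule $L_1$ decides to skip $c$. Schedules $L_2$ and $L_3$ are at distance 3 and $L_4$ is at distance 5, so the counterfactuals are $L_2$ and $L_3$. Talk $a$ is thus accepted credulously but not skeptically. If she instead wants the most different schedule that still includes $a$, the only semifactual is $L_2$. □

Alfano et al. proved completeness results for existence and verification. For acceptance, their Theorems 3, 4, 7 and 8 give intervals: NP- or coNP-hard and in $\Theta_2^p$ under co and st, and $\Sigma_2^p$- or $\Pi_2^p$-hard and in $\Theta_3^p$ under pr and sst. In this paper we determine the exact complexity and study how it depends on the attack graph.

**Contributions.** We prove the following results, summarized in Table 1.

- All sixteen acceptance problems are complete for the upper ends of these intervals. This holds on planar AFs of maximum degree three and girth above any fixed bound, and for every fixed table of positive costs for label changes (Theorems 1 and 2).
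- Consider a graph class that is closed under topological minors or defined by finitely many forbidden subgraphs. If it has bounded treewidth, existence, verification and acceptance are all polynomial. Otherwise each is exactly as hard as on arbitrary AFs (Theorem 3).
- On AFs that are both symmetric and bipartite, acceptance is $\Theta_2^p$-complete under all four semantics (Theorem 4).
- On symmetric AFs without self-attacks and with a fixed degree bound $d\geq 8$, the counterfactual problems are polynomial while the semifactual ones stay hard (Theorem 5).
- With exponentially large weights, acceptance is $\Delta_2^p$-complete under co and st, and $\Delta_3^p$-complete under pr and sst (Theorem 6).

| AFs and distance | $\sigma$ | Existence | Verification | Credulous / skeptical acceptance |
|---|---|---|---|---|
| All, $\delta$ (Alfano et al. 2024) | co, st | NP-c | coNP-c | NP-h / coNP-h, in $\Theta_2^p$ |
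| | pr, sst | $\Sigma_2^p$-c | $\Pi_2^p$-c | $\Sigma_2^p$-h / $\Pi_2^p$-h, in $\Theta_3^p$ |
| All or $\ell$-sparse, uniform (Thms. 1, 2) | co, st | NP-c | coNP-c | $\Theta_2^p$-c |
| | pr, sst | $\Sigma_2^p$-c | $\Pi_2^p$-c | $\Theta_3^p$-c |
| Bounded treewidth, uniform (Thm. 3) | all | P | P | P |
| Symmetric, bipartite or both, $\delta$ (Thm. 4) | all | NP-c | coNP-c | $\Theta_2^p$-c |
| Symmetric, degree $\le d$, $\delta$: CF (Thm. 5) | all | P | P | P |
| Symmetric, degree $\le d$, $\delta$: SF (Thm. 5) | all | NP-c | coNP-c | $\Theta_2^p$-c |
| All or $\ell$-sparse, $\eta_{\rm lex}$ (Thm. 6) | co, st | NP-c | coNP-c | $\Delta_2^p$-c |
| | pr, sst | $\Sigma_2^p$-c | $\Pi_2^p$-c | $\Delta_3^p$-c |

*Table 1: Rows apply to both counterfactuals (CF) and semifactuals (SF) unless one is named. The suffixes -c and -h stand for complete and hard. The numbers $\ell\ge1$ and $d\ge8$ are fixed. Classes and distances are defined in Sections 2 and 7.*

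## 2 Preliminaries

We fix our notation and recall the problems under study.

### 2.1 Complexity Classes

The levels of the polynomial hierarchy are written $\Sigma_h^p$ and $\Pi_h^p$, so that $\Sigma_1^p=\mathrm{NP}$ and $\Pi_1^p=\mathrm{coNP}$. The class $\Delta_{h+1}^p$ is deterministic polynomial time with a $\Sigma_h^p$ oracle. Allowing only $O(\log n)$ queries gives $\Theta_{h+1}^p$. Both classes are closed under complement. Hardness refers to polynomial-time many-one reductions.

An oracle machine is *non-adaptive* if its queries do not depend on earlier answers. Every language in $\Theta_{h+1}^p$ has a non-adaptive polynomial-time machine with a $\Sigma_h^p$ oracle: it asks all the polynomially many queries in the decision tree of the original machine.

### 2.2 Argumentation Framework

An AF is a finite directed graph $\Lambda=\langle A,R\rangle$, where $(a,b)\in R$ means that $a$ attacks $b$. We identify **out**, **und**, **in** with $0,\frac12,1$. A labelling $L:A\to\{0,\frac12,1\}$ is *complete* if

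$$L(a)=1-\max\{L(b)\mid (b,a)\in R\}\qquad\text{for all }a\in A,\tag{1}$$

where $\max\emptyset=0$. Write $L\sqsubseteq L'$, and say that $L'$ *refines* $L$, if $L'(a)=L(a)$ whenever $L(a)\neq\frac12$. The same order is used on vectors. We use the standard characterizations of the other semantics (Baroni, Caminada and Giacomin 2011). A complete labelling is:

- *stable* if it has no undecided argument;
- *preferred* if it is $\sqsubseteq$-maximal among complete labellings;
- *semi-stable* if it is preferred and its set of undecided arguments is $\subseteq$-minimal among preferred labellings.

Throughout, $\sigma\in\{\mathrm{co},\mathrm{st},\mathrm{pr},\mathrm{sst}\}$. We set $h(\sigma)=1$ for co and st, whose labellings can be recognized in P, and $h(\sigma)=2$ for pr and sst, whose labellings can be recognized in coNP.

The *underlying graph* of an AF is the simple undirected graph obtained by forgetting directions and loops. Degree, planarity and treewidth refer to this graph. An AF is *symmetric* if $R$ is symmetric and irreflexive. It is *bipartite* if $A$ splits into two sets with no attack inside either set.

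**Definition 1 (Sparse AF).** Let $\ell\ge1$. An AF is *$\ell$-sparse* if it has no self-attacks or mutual attacks, and its underlying graph is planar, has maximum degree at most 3, has no cycle of length at most $\ell$, and has no two vertices of degree 3 within distance $\ell$.

### 2.3 Explanation Problems

A *measure* $\eta$ gives an integer cost $\eta(a,\lambda,\lambda')$ to relabelling $a$ from $\lambda$ to $\lambda'$. The cost is zero if $\lambda=\lambda'$ and positive otherwise. We put $\eta(L,L')=\sum_a\eta(a,L(a),L'(a))$. A measure is *uniform* if it is a fixed $3\times3$ table, independent of $a$ and of the AF. The default is the uniform measure $\delta$, in which every change costs 1.

**Definition 2 (Explanations; Alfano et al. 2024).** An *instance* consists of an AF $\Lambda$, a goal argument $g$ and a $\sigma$-labelling $L$.

- A *CF-candidate* is a $\sigma$-labelling $L'$ with $L'(g)\ne L(g)$. A *counterfactual* is a CF-candidate minimizing $\eta(L,L')$.
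- An *SF-candidate* is a $\sigma$-labelling $L'$ with $L'(g)=L(g)$. A *semifactual* is an SF-candidate maximizing $\eta(L,L')$.

We say *candidate* and *explanation* when the kind is clear or irrelevant.

**Definition 3 (Reasoning Problems; Alfano et al. 2024).** Given an instance:

- $\text{CF-EX}^\sigma$ (resp. $\text{SF-EX}^\sigma$) asks whether some candidate is at distance at most (resp. at least) a given $k$ from $L$;
- $\text{CF-VE}^\sigma$ and $\text{SF-VE}^\sigma$ ask whether a given labelling is an explanation;
- $\text{CF-CA}^\sigma$ and $\text{SF-CA}^\sigma$ ask whether a given argument $g'$ is **in** in some explanation;
- $\text{CF-SA}^\sigma$ and $\text{SF-SA}^\sigma$ ask whether $g'$ is **in** in every explanation.

For $\delta$, the following upper bounds are due to Alfano et al. We include the proof to make the role of the weights explicit.

**Proposition 1.** *Let $h=h(\sigma)$ and let $\eta$ be computable in time polynomial in the size of the AF. For both kinds of explanation, EX is in $\Sigma_h^p$, VE is in $\Pi_h^p$, and CA and SA are in $\Delta_{h+1}^p$. If the costs are polynomially bounded, CA and SA are in $\Theta_{h+1}^p$.*

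*Proof.* By guessing and checking, it is in $\Sigma_h^p$ to decide whether some candidate meets a distance threshold, possibly with a condition on the label of $g'$. This covers EX. For VE, check that the given labelling is a candidate and that no candidate is strictly better. For CA and SA, find the optimal distance by binary search. Then ask whether some optimal candidate accepts $g'$ (for CA) or fails to accept it (for SA). The number of queries is logarithmic in the largest possible distance. □

## 3 Circuit and Oracle Mappings

In this section we develop the encoding used for both kinds of explanation. We first represent sets of bit strings by labellings of sparse AFs, and then apply this to computations with an oracle.

### Encoding Circuits

The following operation reshapes an AF without affecting its labellings.

**Definition 4 (Unfolding).** An *unfolding* of $\Lambda$ is obtained in two steps. First, new arguments are added, forming disjoint trees rooted at old arguments, with attacks directed away from the roots. Second, some old attacks $(a,b)$ are replaced by attacks $(a',b)$, where $a'$ has even depth in the tree rooted at $a$.

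**Lemma 1.** *Restriction to the old arguments is a bijection from the $\sigma$-labellings of an unfolding of $\Lambda$ to those of $\Lambda$. An argument at even (resp. odd) depth in the tree of $a$ has label $L(a)$ (resp. $1-L(a)$).*

*Proof.* Each new argument has exactly one attacker, so (1) holds at the new arguments precisely when they have the stated labels. With these labels, the equations at the old arguments are those of $\Lambda$. This gives the bijection for co. A new argument is undecided exactly when its root is. Hence the bijection and its inverse preserve $\sqsubseteq$, inclusion between sets of undecided arguments, and emptiness of these sets. □

Our circuits are acyclic and consist of NOR gates with one or two inputs. The output is a gate with no outgoing wire. Reading wires as attacks, (1) evaluates a circuit on inputs from $\{0,\frac12,1\}$. This evaluation is $\sqsubseteq$-monotone and agrees with the usual one on Boolean inputs.

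Let $D(x,y)$ be a circuit with output $o$, where the list $x$ may be empty. The AF $\Lambda_D$ consists of the inputs, gates and wires of $D$, together with:

- arguments $\bar x_i$ and $\bar y_j$, in mutual attack with $x_i$ and $y_j$, respectively;
- self-attacking arguments $p_i$ and $\bar p_i$, attacked by $x_i$ and $\bar x_i$, respectively;
- a self-attacking argument $f$, attacked by $o$ and attacking every $y_j$ and $\bar y_j$.

This is a circuit version of the classical reductions of Dimopoulos and Torres (1996) and Dunne and Bench-Capon (2002). The use of $p_i,\bar p_i$ comes from Dvořák and Woltran (2010).

We list the complete labellings of $\Lambda_D$. By (1), $f$ has label 0 if $o$ has label 1, and label $\frac12$ otherwise. The same relation holds between $p_i$ and $x_i$, and between $\bar p_i$ and $\bar x_i$. If $f$ has label 0, the pair $y_j,\bar y_j$ can take any labels summing to 1. If $f$ has label $\frac12$, both have label at most $\frac12$, and then (1) forces both to be $\frac12$. With $s,t$ ranging over ternary vectors, the complete labellings are therefore exactly:

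- $K_{s,t}$, in which $x=s$, $y=t$ and $f=0$, for each $s,t$ with $D(s,t)=1$;
- $K_s$, in which $x=s$ and $f$ and all $y_j$ are undecided, for each $s$ with $D(s,\frac12,\dots,\frac12)\neq1$.

All other labels are determined and computable in polynomial time.

**Lemma 2.** *The preferred and semi-stable labellings of $\Lambda_D$ coincide. They are:*

1. *the $K_{s,t}$ with $s,t$ Boolean and $D(s,t)=1$; and*
2. *the $K_s$ with $s$ Boolean and $D(s,t)=0$ for all Boolean $t$.*

*Proof.* The listed labellings are complete. For item 2 this follows from monotonicity.

Every complete labelling is refined by a listed one. For $K_{s,t}$, take any Boolean refinements of $s$ and $t$. For $K_s$, take a Boolean refinement $s'$ of $s$. If $D(s',t)=1$ for some Boolean $t$, then $K_s\sqsubseteq K_{s',t}$. Otherwise $K_{s'}$ is listed and $K_s\sqsubseteq K_{s'}$. Two distinct listed labellings give opposite Boolean labels to some input, so they are incomparable. Thus the list consists of the preferred labellings.

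For Boolean $s$, exactly one of $p_i,\bar p_i$ is undecided, and $s_i$ determines which. Listed labellings with different $s$ therefore have incomparable sets of undecided arguments. For a fixed $s$, either there is a single listed labelling, or all are of the first type and have the same undecided arguments. Hence all listed labellings are semi-stable. □

A circuit $C$ *describes* $S\subseteq\{0,1\}^n$ *at level 1* if $S=\{s\mid C(s)=1\}$, and *at level 2* if $S=\{s\mid C(s,t)=1\text{ for all Boolean }t\}$.

**Lemma 3.** *Fix $\sigma$ and $\ell$. From a circuit describing $S\subseteq\{0,1\}^n$ at level $h(\sigma)$, one can compute in polynomial time an $\ell$-sparse AF, distinct arguments $f^*,b_1,\dots,b_n$ of degree one, and a label $\lambda$ with the following property. The $\sigma$-labellings giving $f^*$ the label $\lambda$ form a family $(L_s)_{s\in S}$ with $L_s(b_i)=s_i$ for all $i$. Moreover, $L_s$ is computable from $s$ in polynomial time.*

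*Proof.* We first obtain the required labellings, and then the required graph.

*Step 1: the labellings.* For pr and sst, let $D=\neg C$ and $\lambda=\frac12$. By Lemma 2, the $\sigma$-labellings of $\Lambda_D$ with $f=\lambda$ are the $K_s$ with $s\in S$, and $s$ is read off $x_1,\dots,x_n$.

For co and st, let $x$ be empty, let $\lambda=0$, and let

$$D(y_0,\dots,y_n)=C(y_1,\dots,y_n)\wedge(y_0\equiv y_1\oplus\dots\oplus y_n).$$

Suppose $D(t)=1$ for a ternary $t$. If $t$ had an entry $\frac12$, two Boolean refinements differing in exactly one position would both satisfy $D$, contradicting the parity condition. So $t$ is Boolean. The complete labellings with $f=0$ are therefore stable, and they correspond bijectively to $S$ through $y_1,\dots,y_n$.

In both cases the conclusion depends only on the Boolean function computed by $D$. We may thus replace $D$ by any equivalent circuit, even one that behaves differently on ternary inputs.

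*Step 2: planarity.* Draw the inputs of $D$ on a horizontal line and the gates above it in topological order, with $o$ highest. Draw the wires as upward segments in general position.

Replace each crossing by a planar crossover circuit (Goldschlager 1977; McColl 1981). Explicitly, copy the two incoming values $a,b$ by double negations and compute $e=(a\equiv b)$ between them. Then output $(a\equiv e)=b$ on the side of $a$, and $(e\equiv b)=a$ on the side of $b$. Each equivalence is computed as $\mathrm{NOR}(\mathrm{NOR}(a,c),\mathrm{NOR}(c,b))$ with $c=\mathrm{NOR}(a,b)$. The result is an equivalent circuit of polynomial size, drawn without crossings and with all wires going upward.

Place $\bar y_j$ beside $y_j$ on the input line, and $f$ below this line. Route $(o,f)$ around the circuit. The arguments $\bar x_i,p_i,\bar p_i$ meet the rest only at $x_i$, so they fit in a face incident with $x_i$. We now have a plane drawing of $\Lambda_D$ in which each attack is a separate curve.

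Every argument has at most two attackers, and we can ensure that its incoming attacks are consecutive around it:

- At a gate, this follows from the upward drawing.
- At $y_j$, draw $(\bar y_j,y_j)$ below $(y_j,\bar y_j)$, hence next to $(f,y_j)$.
- At $f$, draw the loop with its head next to the head of $(o,f)$.
- Every other argument has one attacker or only three incident curve ends.

*Step 3: sparsity.* For each argument $a$ with $k$ outgoing attacks, add a path $a\to a^1\to\dots\to a^{2k+2}$. Number the outgoing attacks in circular order, starting after the incoming ones, and let the $i$-th leave from $a^{2i}$. Since the incoming attacks are consecutive, this can be done without crossings in a small disk around $a$. All degrees are now at most 3. Next, subdivide every attack with $2\ell$ new arguments.

Both operations are unfoldings, and the result is $\ell$-sparse. By Lemma 1, $a^{2k+2}$ always has the label of $a$, and it has degree one. Take for $f^*,b_1,\dots,b_n$ these copies of $f$ and of the inputs carrying $s$. □

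We call the labellings $L_s$ *regular*, and the other $\sigma$-labellings *irregular*. Attaching an outgoing path to any of $f^*,b_1,\dots,b_n$ is an unfolding and preserves $\ell$-sparsity. We keep the same names for labellings extended along such paths.

### Encoding Oracle Computations

We use Krentel's (1988) idea of recovering the correct oracle answers by optimizing over certified answers.

Let $M$ be a polynomial-time machine with an oracle $Q\in\Sigma_h^p$, where $h\in\{1,2\}$, and let $w$ be an input. We may assume that, whatever answers it receives, $M$ obeys its time bound and asks exactly $m\ge1$ queries. A query belongs to $Q$ iff it has a *witness*, where being a witness is decidable in P if $h=1$ and in coNP if $h=2$. By padding, all witnesses relevant to $w$ have the same polynomial length.

Let $T$ be the set of tuples $\theta=(u,z,v_1,\dots,v_m)$, with $u\in\{0,1\}^m$ and $z\in\{0,1\}$, such that in the run of $M$ on $w$ with answers $u$:

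- the output is $z$;
- if $u_i=1$, then $v_i$ is a witness for the $i$-th query;
- if $u_i=0$, then $v_i$ is the all-zero string.

A circuit describing $T$ at level $h$ is computable from $w$ in polynomial time. Let $u^*$ be the vector of correct answers. Then:

**(T1)** Exactly one $\theta_0\in T$ has $u=0^m$, and it is computable in polynomial time.

**(T2)** Some tuple in $T$ has $u=u^*$. In every such tuple, $z=1$ iff $M$ accepts $w$.

**(T3)** Every $u$ occurring in $T$ is lexicographically at most $u^*$. If $M$ is non-adaptive, then $u\le u^*$ coordinatewise.

The first two facts are immediate. For (T3), at the first position where $u$ and $u^*$ differ, both runs ask the same query. A query with a witness is in $Q$, so $u_i=0$ and $u_i^*=1$. If $M$ is non-adaptive, this reasoning applies at every position where they differ.

**Definition 5 (Tracking).** An instance, together with an argument $g'$, *tracks* $M$ on $w$ if it has pairwise distinct candidates $L^\theta$, for $\theta=(u,z,v_1,\dots,v_m)\in T$, such that $L^\theta(g')=z$ and every explanation is some $L^\theta$ with $u=u^*$.

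**Lemma 4.** *Fix $\sigma$, a measure and a kind of explanation, and let $h=h(\sigma)$. Suppose that for every non-adaptive $M$ as above, a tracking instance, $g'$ and $L^{\theta_0}$ are computable from $w$ in polynomial time. Then, on the instances produced, EX is $\Sigma_h^p$-hard, VE is $\Pi_h^p$-hard, and CA and SA are $\Theta_{h+1}^p$-hard. If the assumption holds for all $M$, then CA and SA are $\Delta_{h+1}^p$-hard.*

*Proof.* Candidates exist, so explanations exist. By (T2), all explanations accept $g'$ if $M$ accepts $w$, and none does otherwise. This proves the claims on CA and SA.

Now let $Q$ be $\Sigma_h^p$-complete and let $M$ ask the single query $w$. If $w\notin Q$, then $T=\{\theta_0\}$, so $L^{\theta_0}$ is an explanation. If $w\in Q$, then $u^*=1$, so the candidate $L^{\theta_0}$ is not an explanation. Thus VE on $L^{\theta_0}$ decides the complement of $Q$. Likewise EX decides $Q$, with $k=\eta(L,L^{\theta_0})-1$ for counterfactuals and $k=\eta(L,L^{\theta_0})+1$ for semifactuals. □

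## 4 Counterfactual Reasoning

We can now settle the complexity of counterfactual acceptance. The reduction must make missing certificates expensive. It must also exclude irregular labellings, which can change the goal without encoding any computation.

**Theorem 1.** *For every uniform measure, including $\delta$, the problems $\text{CF-CA}^\sigma$ and $\text{CF-SA}^\sigma$ are:*

- *$\Theta_2^p$-complete for $\sigma\in\{\mathrm{co},\mathrm{st}\}$; and*
- *$\Theta_3^p$-complete for $\sigma\in\{\mathrm{pr},\mathrm{sst}\}$.*

*For every fixed $\ell$, this remains true on $\ell$-sparse AFs. On these AFs, $\text{CF-EX}^\sigma$ is still $\Sigma_{h(\sigma)}^p$-complete and $\text{CF-VE}^\sigma$ is still $\Pi_{h(\sigma)}^p$-complete.*

*Proof.* Membership is Proposition 1. For hardness we apply Lemma 4. Let $M$ be non-adaptive, and put

$$S=(\{1\}\times T)\cup\{s_0\},$$

where $s_0$ has first coordinate 0, has $u=1^m$, and is zero elsewhere. A circuit describing $S$ at level $h(\sigma)$ is obtained directly from the one for $T$.

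Apply Lemma 3 to $S$. Let $g$, $U_i$ and $g'$ be the arguments carrying the first coordinate, $u_i$ and $z$, respectively. Set $L=L_{s_0}$ and $L^\theta=L_{(1,\theta)}$. The regular CF-candidates are exactly the $L^\theta$.

Let $B$ be the number of arguments of this AF times the largest cost. Define

$$\kappa=\eta(\mathbf{in},\mathbf{out})+\eta(\mathbf{out},\mathbf{in})\ge2,\qquad F=\kappa Bm+B+1,$$

where we omit the argument from the uniform measure. Attach an outgoing path of $2B$ new arguments to each $U_i$, and one of $F$ new arguments to $f^*$. The AF remains $\ell$-sparse and has polynomial size.

When $U_i$ switches between 0 and 1, half of its path changes from **in** to **out** and the other half from **out** to **in**. This costs $\kappa B$. The path at $f^*$ has the same labels in all regular labellings. Writing $|u|$ for the number of ones in $u$, we obtain

$$\eta(L,L^\theta)=\kappa B\,(m-|u|)+\varepsilon_\theta,\qquad 0\le\varepsilon_\theta\le B.\tag{2}$$

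An irregular labelling differs from $L$ on the whole path at $f^*$. Its distance is at least $F$, which exceeds every value in (2). So all counterfactuals are regular. Since $\kappa B>B$, they maximize $|u|$ over $T$. By (T2) and (T3), they have $u=u^*$. The instance therefore tracks $M$ on $w$. □

## 5 Semifactual Reasoning

For semifactuals, the goal itself can exclude the irregular labellings. We start from the run in which every answer is negative and reward each certified positive answer.

**Theorem 2.** *For every uniform measure, including $\delta$, the problems $\text{SF-CA}^\sigma$ and $\text{SF-SA}^\sigma$ are:*

- *$\Theta_2^p$-complete for $\sigma\in\{\mathrm{co},\mathrm{st}\}$; and*
- *$\Theta_3^p$-complete for $\sigma\in\{\mathrm{pr},\mathrm{sst}\}$.*

*For every fixed $\ell$, this remains true on $\ell$-sparse AFs. On these AFs, $\text{SF-EX}^\sigma$ is still $\Sigma_{h(\sigma)}^p$-complete and $\text{SF-VE}^\sigma$ is still $\Pi_{h(\sigma)}^p$-complete.*

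*Proof.* Membership is Proposition 1. Let $M$ be non-adaptive and apply Lemma 3 to $S=T$. Take $g=f^*$, $L=L_{\theta_0}$ and $L^\theta=L_\theta$, and let $U_i$ and $g'$ carry $u_i$ and $z$. The SF-candidates are exactly the $L^\theta$.

Define $B$ and $\kappa$ as in the previous proof, and attach an outgoing path of $2B$ new arguments to each $U_i$. Then

$$\eta(L,L^\theta)=\kappa B\,|u|+\varepsilon_\theta,\qquad0\le\varepsilon_\theta\le B.$$

Every semifactual maximizes $|u|$ over $T$, and so has $u=u^*$. The instance tracks $M$ on $w$, and Lemma 4 applies. □

## 6 Reasoning in Restricted AFs

We next ask which restrictions on the attack graph lower the complexity. We first restrict the underlying graph only, and then turn to symmetric and bipartite AFs.

### Forbidden Substructures

A graph $H$ is a *topological minor* of $G$ if $G$ has a subdivision of $H$ as a subgraph. Classes closed under topological minors include all minor-closed classes and the class of graphs of maximum degree at most $d$, for each $d$.

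**Theorem 3.** *Fix a uniform measure. Let $\mathcal G$ be a graph class that is closed under topological minors, or that consists of the graphs with no subgraph in a given finite set $\mathcal H$. For every $\sigma$, on the AFs whose underlying graph is in $\mathcal G$, the eight problems of Definition 3 are:*

- *all in P, if $\mathcal G$ has bounded treewidth; and*
- *each complete for the same class as on arbitrary AFs, otherwise.*

*Proof.* We use the following theorem of Arnborg, Lagergren and Seese (1991). For a fixed monadic second-order (MSO) formula $\psi(X_1,X_2,X_3)$ and integer weights $w_i(a)$, the minimum and maximum of $\sum_i\sum_{a\in X_i}w_i(a)$ over the triples satisfying $\psi$ are computable in polynomial time on structures of bounded treewidth.

Represent a labelling by its three label classes. Condition (1) is first-order, and the definitions of pr and sst add only quantification over labellings. Being a candidate is thus MSO-definable, with unary predicates for $L$, $g$ and $g'$. The distance from $L$ is a sum of the required form. On bounded treewidth we can therefore compute the optimal distance, also under the additional condition that $g'$ is **in**, that $g'$ is not **in**, or that the candidate equals a given labelling. Comparing these values decides all the problems.

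Now suppose that $\mathcal G$ has unbounded treewidth. We follow the graph-theoretic argument of Johnson et al. (2022). Graphs excluding a fixed planar minor have bounded treewidth (Robertson and Seymour 1986), and a minor of maximum degree at most 3 is also a topological minor (Diestel 2017, Section 1.7). Hence every planar graph of maximum degree at most 3 has a subdivision inside some member of $\mathcal G$.

If $\mathcal G$ is closed under topological minors, it thus contains the underlying graphs of all 1-sparse AFs.

If $\mathcal G$ is defined by $\mathcal H$, then no $H\in\mathcal H$ is a forest of maximum degree at most 3 with at most one vertex of degree 3 per component. Indeed, every subdivision of such a forest contains the forest itself. So each $H\in\mathcal H$ has a cycle, a vertex of degree at least 4, or two vertices of degree 3 in one component. Choose $\ell\geq1$ at least as large as the order of every $H\in\mathcal H$. Then no $H\in\mathcal H$ is a subgraph of the underlying graph of an $\ell$-sparse AF.

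In both cases, Theorems 1 and 2 apply. □

### Symmetric and Bipartite AFs

In this subsection the measure is $\delta$. We describe a symmetric AF as an undirected graph. Its stable labellings correspond to the maximal independent sets. Preferred and stable labellings coincide in symmetric AFs (Coste-Marquis, Devred and Marquis 2005) and in AFs without directed cycles of odd length, which include the bipartite ones (Dung 1995). On these classes, st, sst and pr are therefore the same semantics.

Our reductions start from vertex cover. Let $\tau(G)$ be the minimum size of a vertex cover of $G$.

**Lemma 5.** *On graphs of maximum degree at most 3 without isolated vertices, it is:*

1. *NP-hard to decide whether $\tau(G)\le k$;*
2. *coNP-hard to decide whether a given vertex cover is minimum; and*
3. *$\Theta_2^p$-hard to decide whether a given vertex $v_0$ is in some minimum vertex cover.*

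*Proof.* On arbitrary graphs, item 1 is due to Karp (1972) and item 3 to Hemaspaandra, Spakowski and Vogel (2005). For item 2, add $k\ge1$ independent vertices to a non-empty graph $G$ and join them to all its vertices. Then $V(G)$ is a cover, and it is minimum iff $G$ has no independent set larger than $k$. This graph has no isolated vertices.

For item 3, first attach a path $v_0-v_0'-v_0''$. This raises $\tau$ by one. A minimum cover containing $v_0''$ must omit $v_0'$ and contain $v_0$. Conversely, a minimum cover of $G$ containing $v_0$ can be extended by $v_0''$. We may thus assume that the distinguished vertex has degree one. In items 1 and 3, isolated vertices can then be deleted.

Degrees are reduced by the usual splitting. Replace a vertex $v$ of degree at least 4 by a path $v_1-v_2-v_3$, giving two of its neighbours to $v_1$ and the others to $v_3$. An old cover yields a new cover with one more vertex: replace $v$ by $v_1,v_3$ if it is present, and add $v_2$ otherwise. A new cover yields an old cover with at least one vertex fewer: if it contains at least two of $v_1,v_2,v_3$, replace them by $v$; otherwise it contains $v_2$ and all old neighbours of $v$, and we delete $v_2$.

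So $\tau$ increases by exactly one, and both maps send minimum covers to minimum covers without affecting other vertices. Each split decreases $\sum_v\max(\deg v-3,0)$, so polynomially many splits suffice. □

**Theorem 4.** *Consider the symmetric AFs, the bipartite AFs, or the AFs that are both. On each of these classes, for $\delta$, every $\sigma$ and both kinds of explanation:*

- *EX is NP-complete;*
- *VE is coNP-complete; and*
- *CA and SA are $\Theta_2^p$-complete.*

*Proof.* Membership follows from Proposition 1, since pr and sst coincide with st.

Let $G=(V,E)$ be as in Lemma 5. For $C\subseteq V$, let $\varphi(C)$ be $|C|$ plus the number of edges not covered by $C$. Adding one endpoint of each such edge shows that $\varphi(C)\ge\tau(G)$, and that $C$ is contained in a minimum cover if equality holds.

We construct symmetric bipartite instances in which each $v\in V$ is an argument with a neighbour $\bar v$. The *loss* of a candidate is its number of changed arguments for counterfactuals, and its number of unchanged arguments for semifactuals. Explanations are the candidates of minimum loss. Each construction will have numbers $\alpha$ and $\beta>0$ such that:

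**(a)** If a candidate accepts exactly the subset $C$ of $V$, its loss is at least $\alpha+\beta\varphi(C)$. If equality holds, it accepts $\bar v$ for all $v\notin C$.

**(b)** For each vertex cover $C$, one can compute in polynomial time a candidate $L_C$ that accepts exactly the subset $C$ of $V$ and has loss $\alpha+\beta|C|$.

These properties suffice. The minimum loss is $\alpha+\beta\tau(G)$, and $L_C$ is an explanation iff $C$ is minimum. This gives hardness of EX and VE. Every explanation has $\varphi(C)=\tau(G)$ and equality in (a). So some explanation accepts $v_0$ iff $v_0$ is in a minimum cover, and all explanations accept $\bar v_0$ iff $v_0$ is in no minimum cover. This gives hardness of CA and SA, as $\Theta_2^p$ is closed under complement.

*Counterfactuals, all four semantics.* Make $\bar v$ a leaf at $v$. For each $e\in E$, add two arguments $e_1,e_2$ adjacent to both endpoints of $e$. Add $r$ adjacent to all the $e_j$, and make the goal $g$ a leaf at $r$. The graph is bipartite, with one side $V\cup\{r\}$. Let $L$ be the stable labelling accepting $r$ and all $\bar v$. Take $\alpha=\beta=2$.

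In a candidate, $g$ is not **out**, so $r$ is not **in** and both change. For $v\in C$, both $v$ and $\bar v$ change. If $e$ is uncovered, $e_1$ and $e_2$ have no accepted neighbour, so both change. This counts $2+2\varphi(C)$ arguments. With equality nothing else changes, so $\bar v$ stays **in** for $v\notin C$. This proves (a). For (b), take the stable labelling accepting $\{g\}\cup C\cup\{\bar v\mid v\notin C\}$.

*Semifactuals, st, pr and sst.* For each $v$, add a path $v-\bar v-\hat v$. For each edge $e$, add one argument $e$ adjacent to its endpoints. Add an isolated goal $g$. The graph is bipartite and has maximum degree at most 4. Let $L$ be the stable labelling accepting $g$, all $e$ and all $\hat v$. Take $\alpha=1+|V|$ and $\beta=1$.

In a stable labelling, the following are unchanged: $g$; each $v\notin C$; both $\bar v$ and $\hat v$ for $v\in C$; and each uncovered $e$. This counts $1+|V|+\varphi(C)$ arguments. With equality, $\bar v$ changes to **in** for $v\notin C$. This proves (a). For (b), take the stable labelling accepting $g$, the arguments $v,\hat v$ for $v\in C$, and $\bar v$ for $v\notin C$.

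*Semifactuals, co.* Take the arguments $v,\bar v,e_1,e_2$ and their adjacencies from the first construction, and add an isolated goal $g$. For each argument $a$ of the form $v$ or $e_j$, add a path $a^1-a^2-a^3-a^4$ and join $a^2$ to $a$. The graph is bipartite and has maximum degree at most 8. Let $L$ accept $g$ and all $a^1,a^4$, reject all $a^2,a^3$, and leave the rest undecided. This labelling is complete. Take $\alpha=1$ and $\beta=2$.

In a complete labelling, $g$ is unchanged, and so are $v^1,v^2$ for $v\in C$. Let $a=e_j$ with $e$ uncovered. At least one of $a,a^2,a^3$ is unchanged:

- If $a$ is **und**, it is unchanged.
- If $a$ is **in**, then $a^2$ stays **out**.
- If $a$ is **out**, its accepted neighbour must be $a^2$, so $a^3$ stays **out**.

This counts $1+2\varphi(C)$ arguments. With equality, each $v\notin C$ changes and is therefore **out**, so its leaf $\bar v$ is **in**. This proves (a).

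For (b), accept $g$, the arguments $v,v^1$ for $v\in C$, and $\bar v$ for $v\notin C$. Reject all neighbours of this independent set, which include every $e_j$. Leave undecided the remaining arguments, namely $v^3,v^4$ for $v\in C$ and $a^1,\dots,a^4$ for $a\notin C$. Each of them has an undecided neighbour and no accepted one, so the labelling is complete. Only $g$ and $v^1,v^2$ for $v\in C$ are unchanged. □

The counterfactual construction uses one argument, $r$, of unbounded degree. As stated next, unbounded degree cannot be avoided there unless P = NP.

**Theorem 5.** *Fix $d$. For $\delta$ and every $\sigma$, on symmetric AFs of maximum degree at most $d$:*

- *the four counterfactual problems are in P; and*
- *if $d\ge8$, the four semifactual problems have the complexity given in Theorem 4.*

*Proof.* The second item follows from the degree bounds in the preceding proof.

For the first, if $g$ is isolated there is no CF-candidate. Otherwise let $v=g$ if $L(g)\neq\mathbf{in}$, and let $v$ be a neighbour of $g$ if $L(g)=\mathbf{in}$. Every $\sigma$-labelling accepting $v$ is a candidate. Write $N(\cdot)$ for neighbourhoods and $I_0$ for the set accepted by $L$. The set

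$$I=(I_0\setminus N(v))\cup\{v\}$$

is independent, and it agrees with $I_0$ at distance greater than 1 from $v$.

For st, pr and sst, the set $I_0$ is maximal independent. Every argument outside $I\cup N(I)$ therefore has a neighbour in $I_0\cap N(v)$. Extending $I$ to a maximal independent set gives a candidate that agrees with $L$ at distance greater than 2 from $v$.

For co, reject $N(I)$, accept $J=\{a\mid N(a)\subseteq N(I)\}$, and leave the rest undecided. Since $I$ is independent, $I\subseteq J$ and $J\cap N(I)=\emptyset$. Also $N(J)=N(I)$. So an argument is **in** iff all its neighbours are **out**, and **out** iff it has an accepted neighbour. The labelling is complete and accepts $v$. The same recipe applied to $I_0$ gives $L$. Hence the two labellings agree at distance greater than 3 from $v$.

In either case, some candidate is within distance $b=1+d+d^2+d^3$ of $L$. All counterfactuals are thus among the at most $(2|A|+1)^b$ labellings within that distance. We can test each of these in polynomial time and list the counterfactuals. □

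## 7 Discussion

We return to two points raised by Alfano et al. (2024): weighted distances, and the relation between the two kinds of explanation.

**Argument-dependent weights.** Their Proposition 2 states that their bounds carry over to every polynomial-time computable measure. For the $\Theta$ upper bounds, the size of the weights matters. Suppose the arguments are listed as $a_1,\dots,a_N$, and let $\eta_{\rm lex}$ charge $2^j$ for any change at $a_j$. This measure is computable in time polynomial in the size of the AF.

**Theorem 6.** *For $\eta_{\rm lex}$, the problems $\text{CF-CA}^\sigma$, $\text{CF-SA}^\sigma$, $\text{SF-CA}^\sigma$ and $\text{SF-SA}^\sigma$ are:*

- *$\Delta_2^p$-complete for $\sigma\in\{\mathrm{co},\mathrm{st}\}$; and*
- *$\Delta_3^p$-complete for $\sigma\in\{\mathrm{pr},\mathrm{sst}\}$.*

*Existence and verification have the same complexity as for $\delta$. All this holds on $\ell$-sparse AFs, for every fixed $\ell$.*

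*Proof.* Membership is Proposition 1. Let $M$ be possibly adaptive, and take the instances of Theorems 1 and 2 without the attached paths. List the arguments so that $a_N=f^*$ and $a_{N-i}=U_i$ for $1\le i\le m$.

Each weight exceeds the sum of all smaller weights. Distances are therefore compared first on $f^*$, then on $U_1$, then on $U_2$, and so on. A counterfactual is thus regular and minimizes $(1-u_1,\dots,1-u_m)$ lexicographically over $T$. A semifactual is regular by the choice of the goal, and maximizes $u$ lexicographically over $T$. By (T2) and (T3), $u=u^*$ in both cases. Lemma 4 applies. □

Consequently, the $\Theta_{h+1}^p$ upper bounds hold for polynomially bounded weights, but they extend to $\eta_{\rm lex}$ only if $\Theta_{h+1}^p=\Delta_{h+1}^p$.

**Reducing one kind of explanation to the other.** Alfano et al. leave open how counterfactual and semifactual problems might be reduced to each other. By Theorems 1 and 2, for each $\sigma$ and each uniform measure, the four acceptance problems are polynomial-time equivalent on arbitrary AFs. Theorem 5 limits how much structure such reductions can preserve. For $\delta$, unless P = NP, no reduction from a semifactual problem to a counterfactual one sends the symmetric AFs of degree at most 8 to symmetric AFs of bounded degree.

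## 8 Related Work

The closest work is that of Alfano et al. (2024). The problems, the upper bounds for $\delta$, and the classification of existence and verification on arbitrary AFs are theirs. They also translate explanations into AFs with weak constraints, whose complexity is studied by Alfano et al. (2021). Since the translation goes into that formalism, its lower bounds do not transfer to explanations.

Distances between labellings were studied by Booth et al. (2012). Kim, Ordyniak and Szeider (2013) analyze the Adjust problem, an extension-based counterpart of CF-EX, with the distance as a parameter. They prove fixed-parameter tractability on bounded degree under admissible, complete and stable semantics. In Theorem 5 no distance bound is supplied, and we derive one from symmetry and bounded degree.

Diller et al. (2018) obtain $\Theta_2^p$- and $\Theta_3^p$-completeness results for distance-based revision of AFs. There, an AF is revised by a second object and distances are taken to its whole set of extensions. Here there is one AF and one explicitly given labelling. Fichte et al. (2026) classify problems about pairs of extensions at a prescribed or maximum distance, where both extensions are free. Liu, Shao and Liao (2026) study a different notion of counterfactual explanation, based on actual causality.

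For classical acceptance, Dunne (2007) established hardness on planar and bounded-degree AFs, and tractability on bipartite AFs and, through MSO, on bounded treewidth. The passage from hardness on subdivided graphs of degree three to a dichotomy follows Johnson et al. (2022). Our contribution to Theorem 3 is the required hardness, for all the problems and at their exact levels.

## 9 Conclusions and Future Work

We have determined the complexity of counterfactual and semifactual acceptance under complete, stable, preferred and semi-stable semantics. For classes closed under topological minors or defined by finitely many forbidden subgraphs, bounded treewidth gives polynomial algorithms and unbounded treewidth gives full complexity. Symmetric AFs of bounded degree distinguish the two kinds of explanation, and exponential weights move acceptance from the $\Theta$ classes to the $\Delta$ classes.

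We have not optimized the degree bound 8 in Theorem 5. It remains to find the least degree at which semifactual reasoning on symmetric AFs is hard, and to obtain an analogue of Theorem 3 for symmetric AFs. By Theorem 5, such a classification will have to treat counterfactuals and semifactuals separately.
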